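# WHEN CAN VARIABLE METRICS FORCE STRONG CONVERGENCE OF THE INERTIAL FORWARD-REFLECTED-BACKWARD METHOD?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variable metric inertial forward-reflected-backward method converges weakly when its metrics decrease with summable relative variation. We ask whether a suitable choice of bounded, uniformly positive metrics gives strong convergence. In every infinite-dimensional Hilbert space, we construct one smooth convex problem over a cone on which the method, started at rest from any feasible point other than the solution, fails to converge strongly. This holds for all admissible step sizes and inertial parameters, and for all metrics that have summable relative growth and change by a factor of at most two per step. Conversely, any nonsummable allowance for growth suffices. Explicit rank-one updates, computed from the iterates, then give strong convergence on every solvable problem under the usual parameter conditions. In infinite dimension, no sequence of metrics that is fixed in advance and satisfies the Combettes–Vu condition has this property.

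***Keywords:*** monotone inclusion, forward-reflected-backward method, variable metric, strong convergence, counterexample.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $A\colon\mathcal H\to2^{\mathcal H}$ be maximally monotone, and let $B\colon\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitzian, with $L>0$. We study the inclusion

$$0\in Ax+Bx, \tag{1.1}$$

which is always supposed to be solvable. Tseng's method [2] solves it with two evaluations of $B$ per iteration, and the forward-reflected-backward method of Malitsky and Tam [3] needs only one. Nguyen Van Dung [1] added inertia and a variable metric to the latter:

$$x_{k+1}=J_{\gamma U_kA}\big[x_k+\alpha(x_k-x_{k-1})-\gamma U_k(2Bx_k-Bx_{k-1})\big]. \tag{1.2}$$

Here $(U_k)_{k\in\mathbb N}$ is a *sequence of metrics*, meaning a bounded sequence of self-adjoint operators with a common positive lower bound. Theorem 3.1 of [1] gives weak convergence under three hypotheses:

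$$(1+\eta_k)U_{k+1}\succcurlyeq U_k,\qquad \eta_k\ge0,\quad \sum_k\eta_k<+\infty, \tag{1.3}$$

$$U_k\succcurlyeq U_{k+1}, \tag{1.4}$$

$$0\le\alpha<\frac13,\qquad 0<\gamma<\frac{1-3\alpha}{2\mu L},\qquad \mu=\sup_k\|U_k\|. \tag{1.5}$$

Condition (1.3) is due to Combettes and Vu [4, 5], whereas (1.4) is an additional requirement of [1]. For $\alpha=0$ and $U_k=\mathrm{Id}$, Shehu [6] showed that the step size bound is sharp. We ask whether the conclusion can be improved to strong convergence.

For a fixed metric, failures of strong convergence were found by Baillon [7] for gradient flows, by Güler [8] for the proximal point algorithm, and by Hundal [9] for alternating projections; see also [10]. These examples concern one given scalar product and do not exclude that better metrics repair the failure. The standard remedies modify the iteration by anchoring [11, 12] or by additional projections [13, 14].

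To measure how far (1.4) must be relaxed, we replace it by

$$U_{k+1}\preccurlyeq(1+\nu_k)U_k,\qquad \nu_k\ge0. \tag{1.6}$$

We prove the following, with $\mathcal H$ infinite-dimensional in the two negative results.

- Weak convergence holds under (1.3) and (1.5) alone (Theorem 3.1).
- There is one problem, with unique solution $0$, on which $\|x_k\|^2$ cannot decay faster than $\prod_{j<k}(1+\nu_j)^{-1}$ (Theorem 3.2). This holds for every nonzero feasible start $x_{-1}=x_0$ and all metrics satisfying (1.5), (1.6) and $\frac12U_k\preccurlyeq U_{k+1}\preccurlyeq2U_k$. The metrics may be arbitrarily ill-conditioned and may be chosen with knowledge of the solution. For such starts near $0$, all the data allowed in [1] are covered.
- If $\sum_k\nu_k=+\infty$, an explicit feedback rule produces increasing metrics that obey (1.6), stay arbitrarily close to $\mathrm{Id}$, and give strong convergence on every problem (1.1) under the corresponding step size bound (Theorem 3.3).
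- Feedback is necessary: every prescribed sequence of metrics satisfying (1.3) fails on some problem (Theorem 3.4).

## 2. Preliminaries

### 2.1. Notations

Our terminology follows [15]. For $\theta>0$, $\mathcal P_\theta(\mathcal H)$ is the set of bounded self-adjoint operators $U\succcurlyeq\theta\,\mathrm{Id}$. For $W\succcurlyeq0$ we write $\|x\|_W^2=\langle Wx\mid x\rangle$. The operator $v\otimes v$ maps $x$ to $\langle v\mid x\rangle v$. The normal cone operator and the projector of a closed convex set $C$ are $N_C$ and $P_C$.

For a sequence generated by (1.2), we put

$$M_k=U_k^{-1},\qquad \|\cdot\|_k=\|\cdot\|_{M_k},\qquad d_k=x_k-x_{k-1},\qquad e_k=Bx_k-Bx_{k-1}.$$

Then (1.2) is equivalent to

$$u_{k+1}:=-\gamma^{-1}M_k(d_{k+1}-\alpha d_k)+e_{k+1}-e_k\in(A+B)x_{k+1}. \tag{2.1}$$

The operator $A+B$ is maximally monotone, so its graph is sequentially closed in $\mathcal H^{\rm weak}\times\mathcal H^{\rm strong}$ [15].

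### 2.2. Technical results

**Lemma 2.1.** *[4, Lemmas 2.1 and 2.3] Let $\theta>0$.*

*(i) If $U\succcurlyeq V\succcurlyeq\theta\,\mathrm{Id}$, then $V^{-1}\succcurlyeq U^{-1}$.*

*(ii) Let $(W_k)$ be a bounded sequence in $\mathcal P_\theta(\mathcal H)$ with $(1+\eta_k)W_k\succcurlyeq W_{k+1}$, where $(\eta_k)$ is nonnegative and summable. Then $(W_k)$ converges pointwise to an element of $\mathcal P_\theta(\mathcal H)$.*

In particular, under (1.3), $(M_k)$ converges pointwise to some $M\succcurlyeq\mu^{-1}\mathrm{Id}$.

**Lemma 2.2.** *[1, Lemma 2.4] If nonnegative sequences satisfy $S_{k+1}\le(1+\eta_k)S_k-t_k$ and $\sum_k\eta_k<+\infty$, then $(S_k)$ converges and $\sum_kt_k<+\infty$.*

## 3. Proposed constructions and convergences

### 3.1. Proposed constructions and related works

**Example 3.1.** Let $\mathcal H$ be infinite-dimensional. Identify a closed subspace of $\mathcal H$ with the Sobolev space $H^2(\mathbb R)$, equipped with

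$$\langle u\mid v\rangle=\frac14\int_{\mathbb R}(uv+2u'v'+u''v'').$$

Put $h(s)=(1+|s|)e^{-|s|}$ and $h_t=h(\cdot-t)$. Since $(1-\partial^2)^2h$ is four times the Dirac mass at $0$, we have $\langle u\mid h_t\rangle=u(t)$ for $u\in H^2(\mathbb R)$. Let $C$ be the closed convex cone generated by $\{h_t\mid t\ge0\}$.

Fix a smooth function $\chi$ equal to $0$ on $]-\infty,-1]$ and to $1$ on $[0,+\infty[$. For $n\ge1$, define

$$\phi_n(t)=\chi(t)\exp\big((n-t)^3-t^3\big).$$

The exponent has derivative $-3((n-t)^2+t^2)\le-n^2$, so it is at most $9n^3-(t+1)$ for $t\ge-1$. Differentiating the exponential introduces only polynomial factors in $n$ and $t$. Hence there is $c>0$ such that $\|\phi_n\|^2\le e^{cn^3}$ for all $n$. Set

$$a_n=e^{-(c+6)n^3},\qquad f(x)=\frac12\sum_{n\ge1}a_n\big(\langle\phi_n\mid x\rangle-1\big)_+^2 .$$

We consider two splittings of the problem of minimizing $f$ over $C$:

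$$\text{(a)}\quad A=N_C,\ \ B=\nabla f+\mathrm{Id}-P_C;\qquad\quad \text{(b)}\quad A=N_C+\nabla f,\ \ B=0.$$

In (a), the term $\mathrm{Id}-P_C$ vanishes on $C$ and only normalizes the Lipschitz constant. In (b), method (1.2) is the variable metric inertial proximal point algorithm.

**Algorithm 3.1.** Let $\varepsilon\in\,]0,\frac12]$ and let $(\nu_k)$ be a sequence in $[0,1]$. Set $M_0=\mathrm{Id}$ and $Q_0^i=\mathrm{Id}$ for all $i\ge1$. At iteration $k$:

1. Compute $x_{k+1}$ by (1.2) with $U_k=M_k^{-1}$, and put $w_k=x_{k+1}-x_0$.
2. If $w_k=0$, set $i_k=+\infty$ and keep all the operators.
3. Otherwise, let $i=i_k$ be the least index with $\|w_k\|_{Q_k^i}>2^{-i}$. Keep $Q_{k+1}^j=Q_k^j$ for $j\ne i$, and set

$$v_k=\frac{Q_k^iw_k}{\|w_k\|_{Q_k^i}},\qquad Q_{k+1}^i=Q_k^i-\nu_k\,v_k\otimes v_k,\qquad M_{k+1}=M_k-\frac{\varepsilon\nu_k}{i(i+1)}\,v_k\otimes v_k .$$

The index in step 3 exists because $Q_k^i=\mathrm{Id}$ for all but finitely many $i$. The Cauchy–Schwarz inequality gives $v_k\otimes v_k\preccurlyeq Q_k^{i_k}$. By induction, $0\preccurlyeq Q_{k+1}^i\preccurlyeq Q_k^i\preccurlyeq\mathrm{Id}$, $\|v_k\|\le1$, and

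$$M_k=\mathrm{Id}-\varepsilon\sum_{i\ge1}\frac{\mathrm{Id}-Q_k^i}{i(i+1)}\succcurlyeq(1-\varepsilon)\mathrm{Id}.$$

Moreover, $0\preccurlyeq M_k-M_{k+1}\preccurlyeq\frac12\varepsilon\nu_k\mathrm{Id}\preccurlyeq\nu_kM_{k+1}$. Therefore

$$\mathrm{Id}\preccurlyeq U_k\preccurlyeq(1-\varepsilon)^{-1}\mathrm{Id},\qquad U_k\preccurlyeq U_{k+1}\preccurlyeq(1+\nu_k)U_k. \tag{3.1}$$

**Remark 3.1.** Using a cone generated by a weakly null curve on the unit sphere is Hundal's idea [9]. However, positively homogeneous problems can be repaired by a single metric. Suppose that $A$ is positively homogeneous, $u\in Ax_0$ and $\langle u\mid x_0\rangle>0$. The metric $U=x_0\otimes x_0/\langle u\mid x_0\rangle+P_{u^\perp}$ maps $u$ to $x_0$, and the proximal iterates are $(1+\gamma)^{-k}x_0$. The thresholds in $f$ exclude such behaviour in all metrics at once. The analysis of Example 3.1 also borrows the descent function of inertial methods [16], and a summation argument modelled on Kurdyka–Łojasiewicz proofs such as those in [17].

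**Remark 3.2.** The update of $Q_k^i$ has the form of Shor's space dilation [18], applied to displacements instead of subgradients. The rule uses only the iterates, but its memory grows with $k$, and we make no claim about the cost of the resolvents. The opposite effect, metric drift that destroys strong convergence on a linear problem, is the subject of Problem P035 in [19].

### 3.2. Weak convergence

We first remove hypothesis (1.4). Fix $x\in\operatorname{zer}(A+B)$, and put $y_k=x_k-x$ and $\beta=\gamma\mu L$. For $W\succcurlyeq0$, let

$$\begin{aligned}T_k(W)&=\|y_k\|_W^2-\alpha\|y_{k-1}\|_W^2+(2\alpha+\beta)\|d_k\|_W^2\\&=(1-2\alpha)\|y_k\|_W^2+\alpha\|y_k+d_k\|_W^2+\beta\|d_k\|_W^2,\end{aligned}\tag{3.2}$$

and let $S_k=T_k(M_k)-2\gamma\langle e_k\mid y_k\rangle$. This is the energy used in [1]. The second line of (3.2) shows that it is increasing in $W$, despite the negative term in the first line.

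**Lemma 3.1.** *Assume (1.3) and (1.5), and put $D_k=(1+\eta_k)M_k-M_{k+1}\succcurlyeq0$. Then $\frac14T_k(M_k)\le S_k\le2T_k(M_k)$ and*

$$S_{k+1}\le(1+4\eta_k)S_k-(1-3\alpha-2\beta)\|d_{k+1}\|_k^2-(1-2\alpha)\|y_{k+1}\|_{D_k}^2. \tag{3.3}$$

*Proof.* Since $\beta\le(1-2\alpha)/2$, every $W\succcurlyeq\mu^{-1}\mathrm{Id}$ satisfies

$$2\gamma|\langle e_k\mid y_k\rangle|\le2\beta\|d_k\|_W\|y_k\|_W\le T_k(W)/\sqrt2. \tag{3.4}$$

This proves the first assertion. Next, as in [1], we expand the inequality $\langle u_{k+1}\mid y_{k+1}\rangle\ge0$ by means of

$$\begin{aligned}
2\langle M_kd_{k+1}\mid y_{k+1}\rangle&=\|y_{k+1}\|_k^2-\|y_k\|_k^2+\|d_{k+1}\|_k^2,\\
2\langle M_kd_k\mid y_{k+1}\rangle&\le\|y_k\|_k^2-\|y_{k-1}\|_k^2+2\|d_k\|_k^2+\|d_{k+1}\|_k^2,\\
2\gamma\langle e_k\mid y_{k+1}\rangle&\ge2\gamma\langle e_k\mid y_k\rangle-\beta(\|d_k\|_k^2+\|d_{k+1}\|_k^2).
\end{aligned}$$

The result is

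$$S':=T_{k+1}(M_k)-2\gamma\langle e_{k+1}\mid y_{k+1}\rangle\le S_k-(1-3\alpha-2\beta)\|d_{k+1}\|_k^2. \tag{3.5}$$

By linearity in $W$, we have $S_{k+1}=S'+\eta_kT_{k+1}(M_k)-T_{k+1}(D_k)$. Now (3.4) gives $T_{k+1}(M_k)\le4S'$, and (3.2) gives $T_{k+1}(D_k)\ge(1-2\alpha)\|y_{k+1}\|_{D_k}^2$. This proves (3.3). □

**Theorem 3.1.** *Under (1.3) and (1.5), every sequence generated by (1.2) satisfies $d_k\to0$ and converges weakly to a solution of (1.1).*

*Proof.* By Lemmas 3.1 and 2.2, $(S_k)$ converges, $(x_k)$ is bounded and $d_k\to0$. Thus $u_k\to0$, and every weak cluster point is a solution.

Since $S_k=(1-\alpha)\|y_k\|_k^2+o(1)$, the sequence $(\|x_k-x\|_k)$ converges for every solution $x$. Let $x,x'$ be weak cluster points. Subtracting the squared distances and using $M_k\to M$ pointwise, we see that $\langle x_k\mid M(x-x')\rangle$ converges. Its limits along the two subsequences coincide, so $\|x-x'\|_M=0$. □

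### 3.3. A lower bound

The key property of Example 3.1 is that all subgradients at $x$ become orthogonal to $x$ as $f(x)\to0$, at an integrable rate.

**Lemma 3.2.** *Let $\lambda=1/100$. In Example 3.1 the following hold.*

*(i) The function $f$ is convex, $\nabla f$ is $\lambda$-Lipschitzian, $f(0)=0$ and $\nabla f(0)=0$. Moreover, $f>0$ on $C\setminus\{0\}$, and $\langle\nabla f(x)\mid y\rangle\ge0$ for all $x\in\mathcal H$ and $y\in C$. In particular, $\operatorname{zer}(A+B)=\{0\}$ for both splittings.*

*(ii) There is a nondecreasing function $\omega\colon\,]0,+\infty[\,\to\,]0,1]$, with $\omega(0+)=0$ and with $\omega(s)/s$ nonincreasing and integrable near $0$, such that*

$$\|\nabla f(x)\|\le\omega(f(x))\|x\|,\qquad \langle\nabla f(x)\mid x\rangle^2\le\omega(f(x))\|u\|^2\|x\|^2 \tag{3.6}$$

*for all $x\in C\setminus\{0\}$ and $u\in N_Cx+\nabla f(x)$.*

*Proof.* (i) For $m\ge1$,

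$$\sum_{n\ge m}a_n\|\phi_n\|^2\le2e^{-6m^3}\le\lambda m^{-4}. \tag{3.7}$$

Hence $f$ is a finite convex function with the $\lambda$-Lipschitzian gradient

$$\nabla f(x)=\sum_{n\ge1}a_n\big(\langle\phi_n\mid x\rangle-1\big)_+\phi_n.$$

Any element of $H^2(\mathbb R)$ that is nonnegative on $[0,+\infty[$ has nonnegative scalar product with every element of $C$. This applies to each $\phi_n$, and therefore to $\nabla f(x)$.

Suppose that $x\in C$ and $\langle\phi_1\mid x\rangle=0$. For every smooth compactly supported $v$, a multiple of $\phi_1$ dominates $|v|$ on $[0,+\infty[$. Thus $\langle v\mid x\rangle=0$, and $x=0$ by density. Furthermore, $(s+1)^3-s^3\ge\frac14$ for all real $s$, so

$$(\forall x\in C)\quad\langle\phi_{n+1}\mid x\rangle\ge\tfrac54\langle\phi_n\mid x\rangle. \tag{3.8}$$

For $x\in C\setminus\{0\}$ we conclude that $\langle\phi_n\mid x\rangle\to+\infty$, whence $f(x)>0$.

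(ii) For $\sigma>0$, let $V_\sigma$ be translation by $\sigma$ on $H^2(\mathbb R)$. It is an isometry with $V_\sigma h_t=h_{t+\sigma}$, so $V_\sigma C\subset C$. We claim that

$$(\forall x\in C)\quad\|V_\sigma x-x\|\le\sigma\|x\|,\qquad\langle\phi_n\mid V_\sigma x\rangle\le e^{-n^2\sigma}\langle\phi_n\mid x\rangle. \tag{3.9}$$

By continuity it suffices to consider finite sums $x=\sum_ic_ih_{t_i}$ with $c_i,t_i\ge0$. The second inequality follows from $\phi_n'\le-n^2\phi_n$ on $[0,+\infty[$. For the first, note that $h$ is twice continuously differentiable and $-h''(s)=(1-|s|)e^{-|s|}\le h(s)$. Since $\langle h_s\mid h_t\rangle=h(s-t)$,

$$\lim_{\sigma\downarrow0}\frac{\|V_\sigma x-x\|^2}{\sigma^2}=-\sum_{i,j}c_ic_jh''(t_i-t_j)\le\|x\|^2.$$

Letting $n\to\infty$ in $\|V_\sigma x-x\|\le n\|V_{\sigma/n}x-x\|$ proves the claim.

Now let $x\in C\setminus\{0\}$, and let $m$ be the least index with $\langle\phi_m\mid x\rangle>1$. Only indices $n\ge m$ contribute to $\nabla f(x)$, so (3.7) gives $\|\nabla f(x)\|\le m^{-4}\|x\|$. For $u\in N_Cx+\nabla f(x)$, (3.9) gives

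$$(1-e^{-m^2\sigma})\langle\nabla f(x)\mid x\rangle\le\langle\nabla f(x)\mid x-V_\sigma x\rangle\le\langle u\mid x-V_\sigma x\rangle\le\sigma\|u\|\|x\|.$$

Dividing by $\sigma$ and letting $\sigma\downarrow0$, we get $\langle\nabla f(x)\mid x\rangle^2\le m^{-4}\|u\|^2\|x\|^2$.

Finally, (3.8) gives $f(x)\ge a_{m+1}/32\ge e^{-\Lambda m^3}$, where $\Lambda=8(c+6)+4$. Hence $m^{-4}\le\omega(f(x))$ for

$$\omega(s)=\begin{cases}\big(\Lambda/\log(1/s)\big)^{4/3},&0<s\le e^{-\Lambda},\\1,&s>e^{-\Lambda}.\end{cases}$$

Since $\Lambda>4/3$, this function has all the stated properties. □

**Theorem 3.2.** *Let $\alpha\in[0,\frac13]$, $\gamma>0$, $\theta>0$ and $k_0\in\mathbb N$. There is $\delta\in\,]0,+\infty]$, depending only on $k_0$ and $\gamma\theta$, and equal to $+\infty$ when $k_0=0$, with the following property. Let $(U_k)$ be any sequence in $\mathcal P_\theta(\mathcal H)$ that satisfies $\gamma\mu\le1$, (1.6) and*

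$$(\forall k\ge k_0)\quad4\alpha^2U_k\preccurlyeq U_{k+1}\preccurlyeq2U_k. \tag{3.10}$$

*Apply (1.2) to either splitting of Example 3.1, with $x_{-1}=x_0\in C$ and $0<\|x_0\|<\delta$. Then*

$$\liminf_{k\to\infty}\ \|x_k\|^2\prod_{j<k}(1+\nu_j)>0. \tag{3.11}$$

*In particular, if $\sum_k\nu_k<+\infty$, then $(x_k)$ does not converge strongly.*

*Proof.* Put $\kappa=1/(\gamma\theta)$. After replacing $U_k$ by $\gamma U_k$, we may assume that $\gamma=1$ and $\mathrm{Id}\preccurlyeq M_k\preccurlyeq\kappa\,\mathrm{Id}$.

All iterates lie in $C$. Write $g_k=\nabla f(x_k)$, and put $b_k=2g_k-g_{k-1}$ in case (a) and $b_k=g_{k+1}$ in case (b). In both cases,

$$n_{k+1}:=-M_k(d_{k+1}-\alpha d_k)-b_k\in N_Cx_{k+1},\qquad\|b_k-g_k\|\le\lambda(\|d_k\|+\|d_{k+1}\|). \tag{3.12}$$

Set $r_k=\|x_k\|_k$ and $s_k=\|d_{k+1}\|_k$. Whenever $x_k\ne0$, set

$$\tau_k=\frac{s_k}{r_k},\qquad q_k=\frac{\|g_k\|}{\|x_k\|}\le\lambda,\qquad p_k=\frac{\langle g_k\mid x_k\rangle}{\|x_k\|^2}\in[0,q_k].$$

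From $\langle n_{k+1}\mid d_{k+1}\rangle\ge0$ we obtain

$$(1-\lambda)s_k^2\le(\alpha\|d_k\|_k+\lambda\|d_k\|)s_k-\langle g_k\mid d_{k+1}\rangle. \tag{3.13}$$

For $k>k_0$, condition (3.10) gives $\alpha\|d_k\|_k\le s_{k-1}/2$ and $\|\cdot\|_{k-1}\le\sqrt2\|\cdot\|_k$. Thus

$$(\forall k>k_0)\quad(1-\lambda)s_k^2\le(\tfrac12+\lambda)s_{k-1}s_k-\langle g_k\mid d_{k+1}\rangle. \tag{3.14}$$

*Step 1: $x_k\ne0$ and $\tau_k\le1/10$ for all $k\ge k_0$.*

We begin with $k=k_0$. If $k_0=0$, then (3.13) and $d_0=0$ give $\tau_0\le\lambda/(1-\lambda)$. If $k_0>0$, we use (3.13) in the form

$$\|d_{k+1}\|\le s_k\le\sqrt\kappa\,\|d_k\|+2\|g_k\|.$$

By (3.6), $\|\nabla f(x)\|=o(\|x\|)$ as $x\to0$ in $C$. A finite induction therefore gives $s_k=o(\|x_0\|)$ for $k\le k_0$ as $x_0\to0$, uniformly over all data with the given $k_0$ and $\kappa$. Since $r_{k_0}\ge\|x_0\|-\sum_{k<k_0}s_k$, a sufficiently small $\delta$ yields the assertion at $k_0$.

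Let $k>k_0$ and suppose that the assertion holds at $k-1$. Then $\sqrt2\,r_k\ge\|x_k\|_{k-1}\ge0.9\,r_{k-1}>0$. By (3.14),

$$\tau_k\le\frac{0.51}{0.99}\cdot\frac{\sqrt2}{0.9}\,\tau_{k-1}+\frac{q_k}{0.99}\le0.81\,\tau_{k-1}+1.02\,q_k<\frac1{10}. \tag{3.15}$$

*Step 2: the sequences $(p_k)$, $(q_k^2)$ and $(\tau_k^2)$ are summable.*

For $k>k_0$, put $F_k=f(x_k)+\frac12s_{k-1}^2>0$ and $\Delta_k=F_k-F_{k+1}$. Combining (3.14) with $f(x_{k+1})\le f(x_k)+\langle g_k\mid d_{k+1}\rangle+\frac\lambda2s_k^2$, we find

$$\Delta_k\ge(\tfrac14-2\lambda)(s_{k-1}^2+s_k^2)\ge\tfrac15(s_{k-1}^2+s_k^2).$$

In particular, $f(x_{k+1})\le F_k$. By (3.12), the vector $u=g_{k+1}+n_{k+1}$ satisfies $\|u\|\le2\sqrt\kappa(s_{k-1}+s_k)$, so $\|u\|^2\le40\kappa\Delta_k$. We show that

$$p_{k+1}\le80\kappa\,\frac{\omega(F_k)}{F_k}\,\Delta_k. \tag{3.16}$$

If $f(x_{k+1})\ge F_k/2$, convexity gives $\langle g_{k+1}\mid x_{k+1}\rangle\ge F_k/2$. The second inequality of (3.6) then gives $p_{k+1}\le2\omega(F_k)\|u\|^2/F_k$, as required.

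If $f(x_{k+1})<F_k/2$, then $F_k/2<\Delta_k+\frac12s_k^2\le\frac72\Delta_k$. The first inequality of (3.6) gives $p_{k+1}\le\omega(F_k)\le7\omega(F_k)\Delta_k/F_k$, and (3.16) holds again.

Since $\omega(s)/s$ is nonincreasing, summing (3.16) yields

$$\sum_{k>k_0}p_{k+1}\le80\kappa\int_0^{F_{k_0+1}}\frac{\omega(s)}s\,ds<+\infty.$$

As $f\ge0$ has a $\lambda$-Lipschitzian gradient, $\|g_k\|^2\le2\lambda f(x_k)\le2\lambda\langle g_k\mid x_k\rangle$. Hence $q_k^2\le p_k$. The linear recursion (3.15) then shows that $(\tau_k)$ is square summable.

*Step 3: the loss of norm.*

Let $k>k_0$ and $z_k=x_k-\alpha x_{k-1}=(1-\alpha)x_k+\alpha d_k$. By Step 1, $\alpha\|d_k\|_k\le s_{k-1}/2\le\tau_{k-1}r_k$. Consequently,

$$r_k/2\le\|z_k\|_k\le2r_k. \tag{3.17}$$

The two vectors

$$z_{k+1}-z_k=d_{k+1}-\alpha d_k,\qquad(1-\alpha)x_{k+1}-z_k=(1-\alpha)d_{k+1}-\alpha d_k$$

have $\|\cdot\|_k$-norm at most $(\tau_{k-1}+\tau_k)r_k$. Because $C$ is a cone, $\langle n_{k+1}\mid x_{k+1}\rangle=0$. It follows that

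$$\begin{aligned}\|z_{k+1}\|_k^2&\ge\|z_k\|_k^2+2\langle M_k(z_{k+1}-z_k)\mid z_k\rangle\\&\ge\|z_k\|_k^2-2(1-\alpha)\langle b_k\mid x_{k+1}\rangle-2(\tau_{k-1}+\tau_k)^2r_k^2.\end{aligned}$$

By Lemma 3.2(i), for both splittings,

$$\langle b_k\mid x_{k+1}\rangle\le2\langle g_k\mid x_{k+1}\rangle+\langle g_{k+1}\mid x_{k+1}\rangle\le2(p_k+q_k\tau_k+p_{k+1})r_k^2.$$

Step 2, (3.17) and (1.6) now provide a nonnegative summable sequence $(\zeta_k)$ such that

$$(1+\nu_k)\|z_{k+1}\|_{k+1}^2\ge\|z_{k+1}\|_k^2\ge(1-\zeta_k)\|z_k\|_k^2.$$

We multiply these inequalities from an index beyond which $\zeta_k\le\frac12$. Since $0<\|z_k\|_k\le2\sqrt\kappa\|x_k\|$, we obtain (3.11).

Finally, by (2.1), a strong limit of $(x_k)$ would be a solution, hence equal to $0$. This contradicts (3.11) when $(\nu_k)$ is summable. □

**Remark 3.3.** (i) In splitting (a), $B0=0$, and $\langle Bx\mid x\rangle\ge\|x\|^2$ at $x=-\phi_1$. Hence every Lipschitz constant of $B$ is at least $1$, and (1.5) implies $\gamma\mu\le1$.

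(ii) Under the hypotheses (1.3)–(1.5) of [1], we can take $\nu_k=0$, and (3.10) holds whenever $\eta_k\le5/4$. So Theorem 3.2 always applies, with $k_0$ depending only on $(\eta_k)$. If $\alpha=0$ or $\sup_k\eta_k\le5/4$, it applies to every start $x_{-1}=x_0\in C\setminus\{0\}$.

(iii) Some restriction on the start is needed for this example. In splitting (b) with $\alpha=0$ and $U_k=\mathrm{Id}$, every $x_0\in N_C0$ is mapped to $0$.

### 3.4. Strong convergence

**Theorem 3.3.** *Let $\varepsilon\in\,]0,\frac12]$, $\alpha\in[0,\frac13[$ and $0<\gamma<(1-\varepsilon)(1-3\alpha)/(2L)$. Let $(\nu_k)$ be a sequence in $[0,1]$ with $\sum_k\nu_k=+\infty$. For every solvable problem (1.1), the following hold.*

*(i) From any $x_{-1},x_0$, Algorithm 3.1 converges strongly to a solution.*

*(ii) Suppose that $\nu_k\equiv1$ and $x_{-1}=x_0$, and let $R$ be the distance from $x_0$ to the solution set. For every $i\ge1$, the whole sequence $(x_k)$ lies within distance $2^{-i}$ of an affine subspace of dimension at most $10\,i(i+1)4^iR^2/\varepsilon$.*

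*Proof.* (i) By (3.1), conditions (1.3) and (1.5) hold with $\eta_k=0$. Theorem 3.1 gives $x_k\rightharpoonup\bar x\in\operatorname{zer}(A+B)$ and $d_k\to0$. For any solution $x$, summing (3.3) gives

$$\sum_k\|x_{k+1}-x\|_{M_k-M_{k+1}}^2\le3S_0.$$

Let $K_i=\{k\mid i_k=i\}$. For $k\in K_i$ we have $\langle v_k\mid w_k\rangle>2^{-i}$. Also, all partial sums of $\sum_{k\in K_i}\nu_kv_k\otimes v_k$ are bounded above by $\mathrm{Id}$. Hence

$$\begin{aligned}4^{-i}\sum_{k\in K_i}\nu_k&\le2\sum_{k\in K_i}\nu_k\langle v_k\mid x_{k+1}-x\rangle^2+2\sum_{k\in K_i}\nu_k\langle v_k\mid x-x_0\rangle^2\\&\le\frac{6i(i+1)}\varepsilon S_0+2\|x-x_0\|^2.\end{aligned}\tag{3.18}$$

Fix $i$. By (3.18), the series $G=\sum_{k\in K_i}\nu_kv_k\otimes v_k$ converges in operator norm, so $G$ is compact. Moreover, $Q_k^i\succcurlyeq Q:=\mathrm{Id}-G\succcurlyeq0$ for all $k$.

Since $\sum_k\nu_k=+\infty$, (3.18) also shows that infinitely many $k$ lie outside $K_1\cup\dots\cup K_i$. For these $k$, we have $\|w_k\|_Q\le2^{-i}$. On the other hand, weak convergence and the compactness of $G$ give

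$$\|w_k\|_Q^2=\|\bar x-x_0\|_Q^2+\|x_{k+1}-\bar x\|^2+o(1).$$

Thus $\liminf_k\|x_k-\bar x\|\le2^{-i}$. As $i$ is arbitrary, a subsequence converges strongly to $\bar x$.

Now take $x=\bar x$ in Lemma 3.1. The sequence $(S_k)$ is nonincreasing and tends to $0$ along that subsequence, so $S_k\to0$. Since $S_k\ge\|x_k-\bar x\|^2/(12\mu)$, we get $x_k\to\bar x$.

(ii) When $\nu_k\equiv1$, the update of $Q_k^i$ is a Gram–Schmidt step. Hence $Q_k^i$ is the projector onto $\{w_j\mid j\in K_i,\ j<k\}^\perp$. Every $w_k$ therefore lies within $2^{-i}$ of

$$E_i=\operatorname{span}\{w_j\mid j\in K_1\cup\dots\cup K_i\}.$$

Let $x$ be the solution nearest to $x_0$, so that $S_0\le R^2$. By (3.18), $K_j$ has at most $7j(j+1)4^jR^2/\varepsilon$ elements. Summing over $j\le i$ gives the stated bound on the dimension of $x_0+E_i$. □

Together, Theorems 3.2 and 3.3 identify the exact amount of growth that is needed.

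**Corollary 3.1.** *Let $\mathcal H$ be infinite-dimensional, $\gamma>0$, $\alpha\in[0,\frac13[$, and let $(\nu_k)$ be a sequence in $[0,1]$. The following are equivalent.*

*(i) $\sum_k\nu_k=+\infty$.*

*(ii) For every solvable problem (1.1) and all $x_{-1},x_0$, some sequence of metrics satisfying (1.5) and $\frac12U_k\preccurlyeq U_{k+1}\preccurlyeq(1+\nu_k)U_k$ makes (1.2) converge strongly.*

*Proof.* Multiplying all the metrics by a small constant has the same effect as reducing $\gamma$. Thus (i) implies (ii) by Theorem 3.3 and (3.1). If (i) fails, then Theorem 3.2 with $k_0=0$ and Remark 3.3(i) show that (ii) fails for splitting (a). □

It remains to show that the metrics must react to the iterates.

**Theorem 3.4.** *Let $\mathcal H$ be infinite-dimensional, $\gamma>0$ and $\alpha\in[0,\frac13[$. Let $(U_k)$ be a prescribed sequence of metrics satisfying (1.3). Then there are a maximally monotone operator $A$ with $0\in A0$ and a start $x_{-1}=x_0$ such that (1.2), with $B=0$, does not converge strongly.*

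*Proof.* By rescaling $A$, we may assume that $\gamma=1$. Let $\theta>0$ be a lower bound for the metrics, and let $M$ be the pointwise limit of $(M_k)$. We slow down a bad orbit of the limit metric.

Apply Theorems 3.1 and 3.2 to splitting (b), without inertia, with the constant metric $M^{-1}$ and step size $1/\mu$. We obtain a sequence $(\xi_j)_{j\ge0}$ in $C\setminus\{0\}$ such that

$$\xi_j\rightharpoonup0,\qquad\varrho:=\liminf_j\|\xi_j\|>0,\qquad v_j:=M(\xi_{j-1}-\xi_j)\in\mu^{-1}(N_C+\nabla f)\xi_j.$$

No $\xi_j$ is a solution, so $v_j\ne0$. By the subgradient inequality, $(f(\xi_j))$ is strictly decreasing.

Let $I_j$ be the segment $[\xi_{j-1},\xi_j]$. We claim that for each $i\ge1$ there is $\sigma_i>0$ such that

$$\langle v_i\mid x-x'\rangle\ge\sigma_i\|x-x'\|\qquad(x\in I_i,\ x'\in I_j,\ j>i). \tag{3.19}$$

On $I_i$, the quantity $\langle v_i\mid x-\xi_i\rangle$ is a fixed positive multiple of $\|x-\xi_i\|$. For $j>i$,

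$$\mu\langle v_i\mid\xi_i-\xi_j\rangle\ge f(\xi_i)-f(\xi_j)\ge f(\xi_i)-f(\xi_{i+1})>0.$$

As $(\xi_j)$ is bounded, for small $\sigma_i$ the convex set $\{x'\mid\langle v_i\mid\xi_i-x'\rangle\ge\sigma_i\|\xi_i-x'\|\}$ contains every $\xi_j$ with $j\ge i$. It therefore contains every $I_j$ with $j>i$. Adding the two estimates proves (3.19). Taking $x'=\xi_j\rightharpoonup0$ also gives $\langle v_i\mid x\rangle\ge0$ on $I_i$.

Let $(\tilde x_k)$ start at $\tilde x_{-1}=\tilde x_0=\xi_0$ and traverse each $I_j$ in $m_j$ equal steps. Put $\tilde d_k=\tilde x_k-\tilde x_{k-1}$, and let $\Gamma_j$ be the set of the $m_j$ indices $k$ at which the steps along $I_j$ begin. Given $\epsilon>0$, choose the integers $m_j$ successively so large that $\|v_j\|/m_j\le\sigma_i/m_i$ for all $i<j$, and

$$\frac1{m_j}\Big(\sum_{k\in\Gamma_j}\|(M_k-M)(\xi_j-\xi_{j-1})\|+\frac2\theta\|\xi_j-\xi_{j-1}\|\Big)\le2^{-j}\epsilon. \tag{3.20}$$

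This is possible because $M_k\to M$ pointwise. By (3.19), the set

$$\{(0,0)\}\cup\bigcup_{j\ge1}\big(I_j\times\{(1-\alpha)v_j/m_j\}\big)$$

is monotone. Let $A$ be a maximally monotone extension of it. Then

$$-M_k(\tilde d_{k+1}-\alpha\tilde d_k)+\rho_k=-(1-\alpha)M\tilde d_{k+1}\in A\tilde x_{k+1},$$

where $\rho_k=(1-\alpha)(M_k-M)\tilde d_{k+1}+\alpha M_k(\tilde d_{k+1}-\tilde d_k)$. The last term vanishes except at the beginning of a segment, so (3.20) gives $\sum_k\|\rho_k\|\le\epsilon$.

Let $(x_k)$ be generated by (1.2) from $x_{-1}=x_0=\xi_0$. Put $y_k=x_k-\tilde x_k$ and $\hat d_k=y_k-y_{k-1}$. The monotonicity of $A$ yields

$$\langle M_k(\hat d_{k+1}-\alpha\hat d_k)\mid y_{k+1}\rangle\le\|\rho_k\|\|y_{k+1}\|.$$

Define $T_k$ by (3.2), with these $y_k$, with $\hat d_k$ in place of $d_k$, and with $\beta=0$. The computation leading to (3.5), together with (1.3), gives

$$T_{k+1}(M_{k+1})\le(1+\eta_k)\big(T_k(M_k)+2\|\rho_k\|\|y_{k+1}\|\big).$$

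We have $T_0(M_0)=0$ and $T_k(M_k)\ge\|y_k\|^2/(3\mu)$. With $P=\prod_k(1+\eta_k)$ and $Y_n=\max_{k\le n}\|y_k\|$, it follows that $Y_n^2\le6\mu P\epsilon Y_n$.

Choose $\epsilon=\varrho/(18\mu P)$, so that $\|x_k-\tilde x_k\|\le\varrho/3$ for all $k$. If $x_k\to\bar x$, then $\limsup_j\|\xi_j-\bar x\|\le\varrho/3$. Since $\xi_j\rightharpoonup0$, this forces $\|\bar x\|\le\varrho/3$. Hence $\limsup_j\|\xi_j\|\le2\varrho/3$, a contradiction. □

## 4. Conclusions

In infinite dimension, weak convergence cannot be improved to strong convergence under the hypotheses of [1]. Among metrics that change by a factor of at most two per step, one smooth convex problem defeats every choice with summable growth, from every nonzero feasible start at rest. The requirement that the metrics decrease can, however, be dropped without losing weak convergence. Any nonsummable allowance for growth then makes strong convergence attainable by the metrics alone. Within the Combettes–Vu class, such metrics cannot be fixed in advance.
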